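# Limits of Implicit Priors in MAP Estimation, and Their Consequences for Short Text and Poisson Denoising

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The BOPE algorithm of Bui, Vu, Nguyen and Than adds an implicit random prior to MAP estimation, and this prior is credited with preventing overfitting on short text. We ask how much any implicit prior can achieve. We consider correctly specified latent Dirichlet allocation with $K$ known topics, and measure Kullback–Leibler risk on a held-out word. For one-word documents, an explicit prior makes MAP estimation Bayes optimal. For two-word documents, the worst-case risk of the best prior, over models with Bayes risk at most $\rho\le1$, is $\Theta(\rho\log(K/\rho))$. The same holds for each fixed length $n\ge3$ when $\rho\le(\log eK)^{2-n}$. The extremal models have a small Dirichlet parameter and, in part of this range, a vocabulary exponential in $K^{1/3}$. At the usual Dirichlet parameter $1/K$, for every $n\ge2$ and all large $K$ and $V$, we construct a model with at most $V$ words on which every prior loses $\Omega(\min\{\log K,\log\log V\}/n)$ nats to the Bayes predictor. BOPE itself, started independently of the document, obeys the same bound. As a by-product, we answer a question of Gribonval and Nikolova on Poisson denoising.

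**INDEX TERMS** Implicit regularization, MAP estimation, lower bounds, topic models, short text.

## I. INTRODUCTION

Maximum a posteriori (MAP) estimation replaces integration by optimization. Given data $d$, it returns

$$T(d)\in\arg\max_{\theta}\,[\log P(d\mid\theta)+R(\theta)].\tag{1}$$

The function $R$ need not be the logarithm of the true prior. It can be designed for prediction or induced by an algorithm, so we call it an *implicit prior*. Bui et al. [1] show that their algorithm BOPE induces a random prior, and they attribute its good predictions on short documents to this fact. We study how far a better choice of $R$ could take this approach.

Their main test case is latent Dirichlet allocation (LDA) [2]. There are $K$ topics $\beta_1,\dots,\beta_K$, which are distributions on a finite vocabulary. Every word has positive probability under some topic. A vector $\theta$ in the simplex $\Delta_K$ is drawn from the symmetric Dirichlet distribution with parameter $\alpha$. The words of a document $d=(x_1,\dots,x_n)$ and a held-out word $y$ are then drawn independently from $P_\theta=\sum_k\theta_k\beta_k$.

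Throughout, $\alpha$ and $\beta$ are known. A *rule* $T$ maps documents to $\Delta_K$, and its risk is

$$r(T)=\mathbb E\,\mathrm{KL}(P_\theta\,\|\,P_{T(d)}).\tag{2}$$

The posterior mean has the smallest risk, denoted by $r_{\rm Bayes}$. If $Q_d$ is the law of $y$ given $d$, then

$$r(T)-r_{\rm Bayes}=\mathbb E\,\mathrm{KL}(Q_d\,\|\,P_{T(d)}).\tag{3}$$

This excess risk is the expected loss in log predictive probability, the measure of generalization used in [1]. Let $r_{\rm MAP}$ be the infimum of $r(T)$ over all rules of the form (1).

The paper establishes the following results.

- **A lower bound for all priors.** For each $n\ge2$, a single model forces excess risk on every implicit prior, including priors tailored to that model. For $\alpha=1/K$, large $K$ and a large enough vocabulary, the excess is $\Omega((\log K)/n)$. The bound also covers the iterates of BOPE.
- **The worst-case order of the best prior.** If $0<r_{\rm Bayes}\le1$, then $r_{\rm MAP}\le24\,r_{\rm Bayes}\log(5K/r_{\rm Bayes})$. This is sharp up to a constant for $n=2$, and for each fixed $n\ge3$ when the Bayes risk is small enough.
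- **A threshold at two words.** For $n=1$ we always have $r_{\rm MAP}=r_{\rm Bayes}$. Poisson denoising has a similar threshold between dimensions one and two.

*Organization:* Section II recalls BOPE and earlier comparisons of MAP with Bayes estimation. Section III states the main theorems. Sections IV and V describe the two constructions, and Section VI concludes. The appendices contain the proofs.

## II. RELATED WORK

Several results suggest that a suitable prior can repair MAP estimation. Under Gaussian noise, the posterior mean is exactly a MAP estimate for another prior [4], [5]. Gribonval and Nikolova [6] study which other noise models admit such a representation with a quadratic data term. They ask whether Poisson denoising admits one with its own likelihood as the data term. Okudo and Yano [7] match the two estimators up to $o_P(1/n)$ in regular models that satisfy a flatness condition. Upper bounds on the risk of penalized likelihood appear in [8], [9].

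On the negative side, Poland and Hutter [10] show that MAP prediction can be much worse than Bayes prediction under the same prior. Liu [11] bounds from below the excess risk of sharing one regularizer between two noise levels. Dauber et al. [12] study the limits of implicit regularization in stochastic convex optimization.

The closest lower bound that we know is due to Kale et al. [13]. For each regularizer, they give a stochastic optimization problem, with specially designed non-convex sample losses, on which regularized risk minimization fails. In our setting the data term is the concave log-likelihood of a correctly specified model, the prior is chosen after the model, and there is a matching upper bound.

BOPE extends the OPE method [3]. For LDA with $\alpha<1$, put

$$g_1(\theta)=\log P(d\mid\theta),\qquad g_2(\theta)=(\alpha-1)\sum_k\log\theta_k.$$

Since $g_2$ is unbounded, we follow [3] and work on $\Omega_\epsilon=\{\theta\in\Delta_K:\theta_k\ge\epsilon\text{ for all }k\}$, where $0<\epsilon<1/K$.

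> **Algorithm 1** BOPE [1] for one document
>
> **Input:** $p\in(0,1)$ and a starting point $\theta^1\in\Omega_\epsilon$.
>
> Form two sequences of functions that begin with $g_1/p$ and $g_2/(1-p)$, respectively. Each later term is $g_1/p$ with probability $p$, and $g_2/(1-p)$ otherwise.
>
> **For** $t=1,2,\dots$:
> 1. Let $L_t$ and $U_t$ be the averages of the first $t$ terms of the two sequences.
> 2. For each $G\in\{L_t,U_t\}$, find a vertex $a$ of $\Omega_\epsilon$ maximizing $\langle\nabla G(\theta^t),a\rangle$, and form $\theta^t+(a-\theta^t)/t$.
> 3. Let $\theta^{t+1}$ be the candidate with the larger value of $g_1+g_2$.

We assume that $\theta^1$ does not depend on the document and that ties are broken by a fixed rule.

Both $L_t$ and $U_t$ have the form $\lambda_1g_1+\lambda_2g_2$, with nonnegative coefficients that are not both zero. When $\lambda_1>0$, maximizing such a function is problem (1) with $R=(\lambda_2/\lambda_1)g_2$ on $\Omega_\epsilon$. This is the implicit prior of [1, Theorem 2].

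## III. IMPLICIT PRIORS IN MAP ESTIMATION

We call $T$ a *MAP rule* if there is a function $R:\Delta_K\to[-\infty,\infty)$ such that (1) holds, with a finite maximum, for every document of length $n$. The function $R$ may depend on $\alpha$, $\beta$ and $n$. It need not be continuous or concave, and ties may be broken arbitrarily.

Adding the optimality inequalities for two documents cancels $R$. Every MAP rule therefore satisfies, for all $d,d'$,

$$P(d\mid T(d))>0,\qquad P(d\mid T(d))\,P(d'\mid T(d'))\ge P(d\mid T(d'))\,P(d'\mid T(d)).\tag{4}$$

This is the two-point case of cyclic monotonicity [14]. It is the only property of MAP rules that our lower bounds use.

***Theorem 1 (Lower bound):*** There are absolute constants $c,N_0>0$ with the following property. Let $n\ge2$, $\alpha>0$, $K$ and $V$ satisfy

$$m:=\lceil K\alpha\rceil\le n,\qquad N:=\min\{K/m,\ \log(V/m)\}\ge N_0.$$

Then there are $K$ topics on at most $V$ words such that

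$$r(T)-r_{\rm Bayes}\ \ge\ c\,\frac mn\,\log N$$

for each of the following rules $T$:

- (a) every MAP rule;
- (b) every rule that, after seeing $d$, selects the output of one of at most $N^{1/20}$ fixed MAP rules;
- (c) BOPE, for every $p$ and $\epsilon$, every positive number of iterations, and every outcome of its random choices.

Appendix A contains the proof. By conditioning, part (a) also covers random priors drawn independently of the data. Part (b) covers a greedy choice among several regularized problems.

The experiments in [1] use $\alpha=1/K$, so $m=1$. For fixed $n$, the loss is then $\Omega(\log\log K)$ with $V=K$ words. It is $\Omega(\log K)$ with $V=\exp(K^a)$ words, for any fixed $a>0$. With $\alpha=n/K$ and $V\ge e^K$, it is $\Omega(\log K)$ uniformly over $2\le n\le\sqrt K$.

No larger order than $\log K$ is possible. The rule that always returns the uniform vector is a MAP rule, and its risk is at most $\log K$. The next theorem improves this trivial bound when the Bayes risk is small.

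***Theorem 2 (Upper bound):*** For every $n\ge1$ and every LDA model with $0<r_{\rm Bayes}\le1$,

$$r_{\rm MAP}\le24\,r_{\rm Bayes}\log\frac{5K}{r_{\rm Bayes}}.$$

The proof, in Appendix B, draws a random prior and then fixes one realization. It also shows that the factor $m/n$ in Theorem 1 is correct up to logarithms.

***Theorem 3 (Sharpness):*** For each $n\ge2$ there is $c_n>0$ such that the following holds. For all $K\ge2$ and $0<\rho\le(\log eK)^{2-n}$, there is an LDA model with $K$ topics, a sufficiently small $\alpha>0$ and $2^{O(K^{1/3})}$ words such that

$$r_{\rm Bayes}\le\rho,\qquad r_{\rm MAP}-r_{\rm Bayes}\ge c_n\,\rho\log(K/\rho).$$

This is proved in Appendix C. In the stated range, Theorems 2 and 3 give

$$\sup\{r_{\rm MAP}:\ r_{\rm Bayes}\le\rho\}=\Theta_n\big(\rho\log(K/\rho)\big),\tag{5}$$

where the supremum is over LDA models with $K$ topics.

For example, take $n=2$ and $\rho=1$. Two words bring the Bayes predictor within one nat of knowing $\theta$. Yet every MAP rule has risk $\Omega(\log K)$, the same order as ignoring the document. A single word cannot produce this effect.

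***Theorem 4 (One word):*** Let $n=1$. For all $\alpha$ and $\beta$, the posterior mean is the unique solution of (1) with

$$R(\theta)=-\tfrac12\log\Big(\|\theta\|_2^2-\frac{\alpha}{1+K\alpha}\Big).$$

Appendix D gives the proof. Table 1 places these results beside the known ones.

**TABLE 1.** The best implicit prior compared with Bayes estimation.

| Setting | Outcome | Source |
|---|---|---|
| Gaussian noise | Same estimator | [4], [5] |
| Regular flat models, $n\to\infty$ | Same up to $o_P(1/n)$ | [7] |
| LDA, $n=1$ | Same estimator | Theorem 4 |
| LDA, $n\ge2$, $\alpha=1/K$, large $K$, $V\ge e^K$ | Worst-case excess $\Omega((\log K)/n)$ | Theorem 1 |
| LDA, $n=2$, $r_{\rm Bayes}\le\rho\le1$ | Worst-case risk $\Theta(\rho\log(K/\rho))$ | Theorems 2, 3 |

## IV. CASE STUDY 1: TOPICS FROM LINES AND PLANES

This construction produces the factor $\log K$.

### A. THE BASIC MODEL

Let $q\ge4$ be a power of two. A *point* is an element of $\mathbb F_q^4\times\mathbb F_q^4$. For a subspace $W\subset\mathbb F_q^4$, a coset of $W\times W$ is called a *line* if $\dim W=1$ and a *plane* if $\dim W=2$. Its *directions* are the one-dimensional subspaces of $W$. Let $\mathcal L$ be the set of all directions. Counting subspaces gives the following facts.

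- There are $|\mathcal L|=(q+1)(q^2+1)\le2q^3$ directions. Exactly one line $S(z,l)$ of direction $l$ passes through a point $z$.
- A line has $q^2$ points. A plane has $q^4$ points and $q+1$ directions.
- A line lies in $M=q^2+q+1$ planes, any two of which intersect exactly in that line.
- There are $N_1=q^6|\mathcal L|\le2q^9$ lines and $N_2=q^4(q^2+1)M\le N_1$ planes.

The vocabulary has two kinds of words. A *point word* $(z,\xi)$ consists of a point and a sign vector $\xi\in\{-1,1\}^{\mathcal L}$. A *flag word* $(F,l)$ consists of a plane and either one of its directions or the symbol $0$.

Fix $0<\gamma\le1/2$. Every topic emits a point word with probability $\gamma$ and a flag word otherwise.

- For a plane $F$, the point word has $z$ uniform in $F$ and, independently, $\xi$ uniform. The flag word is uniform among the $q+2$ words $(F,\cdot)$.
- For a line $S$ of direction $l$, the point word has $z$ uniform in $S$ and, independently, $\xi$ drawn with probability $2^{-|\mathcal L|}(1+\xi_l/2)$. The flag word is $(F,l)$, with $F$ uniform among the planes containing $S$.

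Given $K\ge4q^9$, take $\lfloor K/(2N_1)\rfloor$ copies of each line topic. Fill the remaining places with plane topics, using at least $\lfloor K/(2N_2)\rfloor$ copies of each. Write $c_S(\theta)$ and $w_F(\theta)$ for the total weights that $\theta$ gives to the copies of $S$ and of $F$.

### B. THE HARD DOCUMENTS

Call $d=((z,\xi),(F,l))$ *hard* if $z\in F$, $l\ne0$ and $\xi_l=-1$. Let $\mathcal H$ be the set of hard documents. Such a document could have come from the plane $F$ or from the line $S=S(z,l)$, and a good predictor must give weight to both. We measure this by

$$B(T)=\frac1{|\mathcal H|}\sum_{d\in\mathcal H}w_F(T(d))\,c_S(T(d)).\tag{6}$$

Appendix A shows that $B(T)\le5/q$ for every MAP rule. Informally, once $F$ has substantial weight, it accounts for nearly all the probability of the flag word. The likelihood then hardly depends on $l$, and the signs $\xi$ decide which line receives weight. They act like the noise that stabilizes a perturbed maximizer in online learning [15]. For the Bayes predictor, the signs change the odds between $S$ and $F$ by only a constant factor.

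### C. THE EXTENDED MODEL

For longer documents, divide the $K$ topics into $m$ blocks of sizes $K_j\in\{\lfloor K/m\rfloor,\lceil K/m\rceil\}$. Block $j$ carries a basic model on its own vocabulary $\mathcal V_j$. Add one stop word shared by all blocks. Every topic emits the stop word with probability $\sigma\in(0,1)$ and otherwise behaves as before.

## V. CASE STUDY 2: THREE WORDS AND POISSON DENOISING

### A. THE THREE-WORD MODEL

The factor $\log(1/\rho)$ needs only three words $s,a,b$. For a small $\sigma>0$, put $\kappa=\sigma^{3/2}$ and consider the topics

$$(\sigma,\ 1-\sigma,\ 0),\qquad(\sigma,\ (1-\sigma)\kappa,\ (1-\sigma)(1-\kappa)).\tag{7}$$

Take $\lfloor K/2\rfloor$ copies of the first and $\lceil K/2\rceil$ copies of the second.

When $\alpha$ is small, the document $(s,s)$ leaves the topic undecided, while $(a,b)$ almost certainly comes from the second topic. However, (4) forces a MAP rule to give $(a,b)$ at least as even a prediction between $a$ and $b$ as it gives $(s,s)$. Appendix C computes the cost of this conflict. In particular, $r_{\rm MAP}/r_{\rm Bayes}$ is unbounded already for two topics, three words and $n=2$.

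### B. POISSON DENOISING

Let $X$ be a random vector in $(0,\infty)^J$. Given $X$, let $Y_i\sim\mathrm{Poisson}(X_i)$ independently. The question in [6, Section 1.5] is whether there is a penalty $\varphi:(0,\infty)^J\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, such that

$$\mathbb E[X\mid Y=y]\in\arg\min_x\Big[\sum_i(x_i-y_i\log x_i)+\varphi(x)\Big]\quad\text{for all }y.\tag{8}$$

***Theorem 5 (Poisson denoising):*** For $J=1$, such a penalty exists for every law of $X$. For every $J\ge2$, there is a law supported on two points for which none exists.

The proof is in Appendix D. The observation $Y=0$ takes the role of the document $(s,s)$.

## VI. CONCLUSION

An implicit prior can make MAP prediction Bayes optimal on one-word documents. From two words on, even the best prior can lose a factor of order $\log(K/r_{\rm Bayes})$. When $r_{\rm Bayes}\le1$, it never loses a factor of larger order. Drawing the prior at random does not remove this loss.

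These are worst-case results for inference with known topics. They do not analyze the learning of $\beta$, and their constants are too weak to give numerical predictions at $K=100$. They therefore do not contradict the experiments in [1]. We leave open whether the term $\log\log V$ is optimal, and whether (5) holds for all $\rho\le1$ when $n\ge3$.

## APPENDIX A
## PROOF OF THEOREM 1

***Lemma 1:*** In the basic model with $n=2$, every rule satisfying (4) has $B(T)\le5/q$.

*Proof:* Fix a plane $F$ and a point $z\in F$. We have $P_\theta(z,\xi)=\gamma q^{-2}2^{-|\mathcal L|}D_\theta(\xi)$, where

$$D_\theta(\xi)=\sum_{l\in\mathcal L}(1+\xi_l/2)\,c_{S(z,l)}(\theta)+q^{-2}\sum_{F'\ni z}w_{F'}(\theta)\le\frac32.\tag{9}$$

Only $F$ emits $(F,0)$, and each line emits $(F,l)$ with probability at most $(1-\gamma)/M$. Since $(q+2)/M\le2/q$, whenever $w_F(\theta)>0$ we have

$$1\le\frac{P_\theta(F,l)}{P_\theta(F,0)}\le1+\frac2{q\,w_F(\theta)}.\tag{10}$$

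Let $d=((z,\xi),(F,l))$ be hard and let $S=S(z,l)$. Obtain $\xi^+$ from $\xi$ by changing $\xi_l$ to $+1$, and put $d'=((z,\xi^+),(F,0))$. Write $\theta=T(d)$ and $\theta'=T(d')$. By (4), $P(d'\mid\theta')>0$, so $w_F(\theta')>0$ and $D_{\theta'}(\xi^+)>0$. Set $u'=c_S(\theta')/D_{\theta'}(\xi^+)$. We claim that

$$w_F(\theta)\,c_S(\theta)\le\tfrac32u'+3/q.\tag{11}$$

This is clear if $w:=w_F(\theta)$ is zero. Otherwise $P(d'\mid\theta)>0$, and we set $u=c_S(\theta)/D_\theta(\xi^+)$. Changing $\xi^+$ to $\xi$ decreases (9) by exactly $c_S$. Hence (4) and (10) give

$$(1-u)\Big(1+\frac2{qw}\Big)\ge\frac{P(d\mid\theta)}{P(d'\mid\theta)}\ge\frac{P(d\mid\theta')}{P(d'\mid\theta')}\ge1-u'.$$

Thus $u\le u'+2/(qw)$. Since $c_S(\theta)\le\frac32u$ and $w\le1$, inequality (11) follows.

For a fixed $\xi^+$, the document $d'$ does not depend on $l$. By (9), the numbers $\frac32u'$ for the directions $l$ with $\xi^+_l=1$ sum to at most one. Summing over $\xi^+$ gives at most $2^{|\mathcal L|}$. There are $(q+1)2^{|\mathcal L|-1}$ hard documents with the given $z$ and $F$. The average of the right side of (11) is therefore at most $2/(q+1)+3/q\le5/q$. ∎

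***Lemma 2:*** There is an absolute constant $q_0$ with the following property. In the basic model with $n=2$, $q\ge q_0$ and $K\alpha\le2$, every rule with $B(T)\le5/\sqrt q$ has excess risk at least $(\gamma/1000)\log q$.

*Proof:* For a hard document, define two disjoint sets of words:

$$Y_1=\{(F,l'):l'\ne l\},\qquad Y_2=\{(F',l):F'\supset S,\ F'\ne F\}.$$

Every topic other than $F$ gives $Y_1$ probability at most $1/M$. A plane gives $Y_2$ probability at most $1/(q+2)$. A line other than $S$ lies in at most one plane together with $S$, so it gives $Y_2$ probability at most $1/M$. Consequently

$$P_\theta(Y_1)P_\theta(Y_2)\le(w_F+1/q)(c_S+1/q)\le w_Fc_S+2/q.$$

At $\theta=T(d)$, the average of this product over $\mathcal H$ is at most $7/\sqrt q$.

Next we bound $\Pr(d,\ y\in Y_i)$ from below. Suppose first that all three words come from one uniformly chosen plane. All hard documents are then equally likely, and

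$$\Pr(d,\ y\in Y_1)=\frac{\gamma(1-\gamma)^2}{2|\mathcal H|}\Big(\frac{q+1}{q+2}\Big)^2\ge\frac{\gamma}{20|\mathcal H|}.$$

If they come from one uniformly chosen line, then similarly

$$\Pr(d,\ y\in Y_2)=\frac{\gamma(1-\gamma)^2}{4|\mathcal H|}\Big(1-\frac1M\Big)\ge\frac{\gamma}{20|\mathcal H|}.$$

In LDA, all three words come from topic $k$ with probability

$$\mathbb E\theta_k^3=\frac{(\alpha+1)(\alpha+2)}{K(K\alpha+1)(K\alpha+2)}\ge\frac1{6K}.$$

Each line has at least $K/(4N_1)$ copies, and each plane has at least $K/(4N_2)$. Hence, in LDA, $\Pr(d,\ y\in Y_i)\ge\gamma/(480|\mathcal H|)$ for $i=1,2$.

Data processing for the partition into $Y_1$, $Y_2$ and the remaining words gives

$$\mathrm{KL}(Q_d\|P_{T(d)})\ge\sum_{i=1}^2Q_d(Y_i)\log\frac1{P_{T(d)}(Y_i)}-\log3.$$

Keep only the hard documents in (3). Their total probability is at most $\gamma$, because they begin with a point word. By Jensen's inequality, the excess risk is at least

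$$\frac\gamma{480}\log\frac{\sqrt q}7-\gamma\log3.$$

This exceeds $(\gamma/1000)\log q$ for large $q$. ∎

In the extended model, let $\mathcal E$ be the event that $y$ belongs to a vocabulary $\mathcal V_j$ that supplies exactly two of the $n$ words of $d$.

***Lemma 3:*** Suppose that $q\ge q_0$, and that $K_j\ge4q^9$ and $K_j\alpha\le2$ for all $j$. Let $T$ be a selection among at most $\sqrt q$ MAP rules, or an iterate of BOPE. Then

$$r(T)-r_{\rm Bayes}\ge\Pr(\mathcal E)\,\frac\gamma{1000}\log q.$$

*Proof:* Let $\omega_j$ be the weight of block $j$, and let $\theta^{(j)}$ be the normalized weights within it. Under the Dirichlet law, the vectors $\theta^{(j)}$ are Dirichlet with parameter $\alpha$. They are independent of one another and of $\omega$.

A *context* $C$ specifies a block $j$, two positions, and words outside $\mathcal V_j$ at all other positions. For $x\in\mathcal V_j^2$, let $C[x]$ be the completed document. Its likelihood factors as

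$$P(C[x]\mid\theta)=\Phi_C(\theta)\,P(x\mid\theta^{(j)}).\tag{12}$$

The last factor refers to the basic model, and $\Phi_C$ depends on neither $x$ nor $\theta^{(j)}$. By independence, for $v\in\mathcal V_j$,

$$\Pr(d=C[x],\,y=v)=\pi_C\,\mathrm{Pr}_j(x,v).$$

Here $\mathrm{Pr}_j$ is the law of three words in the basic model of block $j$, and $\sum_C\pi_C=\Pr(\mathcal E)$.

Define the two-word rule $T_C(x)=T(C[x])^{(j)}$. This is well defined because $T(C[x])$ gives $C[x]$ positive likelihood. Apply the chain rule for relative entropy in (3), and keep only the conditional terms of blocks that supply exactly two words. This gives

$$r(T)-r_{\rm Bayes}\ge\sum_C\pi_C\cdot(\text{excess risk of }T_C\text{ in the basic model}).$$

By Lemma 2, it suffices to show that $B(T_C)\le5/\sqrt q$.

*MAP rules.* For a MAP rule, the positive factors $\Phi_C$ cancel from (4), so $T_C$ satisfies (4). For a selection among several MAP rules, each summand in (6) is at most the sum of the corresponding summands for those rules. Lemma 1 gives the required bound.

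*BOPE.* Note that $\alpha<1$. Let $k_0$ be the index of the vertex chosen for $U_1=g_2/(1-p)$. It does not depend on the document. Consider a hard $x$ such that $k_0$ is not a copy of $S$ and $\xi_{l'}=1$ for some $l'$. This excludes a fraction at most $1/N_1+2^{1-|\mathcal L|}\le2/q$ of $\mathcal H$.

The line $S'=S(z,l')$ gives the point word three times the probability that $S$ does. The plane $F$ gives the flag word $M/(q+2)>2$ times the probability that $S$ does. So the average of the topics $S'$ and $F$ exceeds $S$ on both words. All topics of block $j$ agree on the other words of $C[x]$. Since

$$\partial_kg_1(\theta)=\sum_{i=1}^n\frac{\beta_k(x_i)}{P_\theta(x_i)},$$

at every $\theta\in\Omega_\epsilon$ one of $S'$ and $F$ has a strictly larger partial derivative than $S$.

The first step has length one, so $\theta^2$ is a vertex that gives every copy of $S$ weight $\epsilon$. Suppose the same weights hold at $\theta^t$. Then $\partial_kg_2=-(1-\alpha)/\theta_k^t$ is smallest at these copies. If $\lambda_1>0$, the comparison above shows that none of them is chosen. If $\lambda_1=0$, any coordinate larger than $\epsilon$ is strictly better, and such a coordinate exists.

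By induction, the copies of $S$ keep weight $\epsilon$. Block $j$ has weight at least $K_j\epsilon$, so $c_S(T_C(x))\le1/(2N_1)\le1/q$. Hence $B(T_C)\le3/q$. ∎

*Proof of Theorem 1:* Let $q$ be the largest power of two with $4q^9\le N$, so that $q\ge N^{1/9}/3$. For large $N_0$ we have $q\ge q_0$ and $\sqrt q\ge N^{1/20}$. Use the extended model with $m$ blocks, $\gamma=1/2$ and $\nu:=1-\sigma=m/(10n)$.

We have $K_j\ge4q^9$ and $K_j\alpha\le1+\alpha\le2$. The number of words is at most

$$1+m\big(q^82^{2q^3}+2q^9(q+2)\big)\le me^{4q^9}\le V.$$

It remains to bound $\Pr(\mathcal E)$. The Dirichlet moments give

$$\frac{\mathbb E\omega_j^4}{\mathbb E\omega_j^3}=\frac{K_j\alpha+3}{K\alpha+3}\le\frac5m.$$

Also $(1-\nu\omega_j)^{n-2}\ge1-n\nu\omega_j$ and $\sum_j\omega_j^3\ge m^{-2}$. Therefore

$$\Pr(\mathcal E)=\binom n2\sum_j\mathbb E\big[(\nu\omega_j)^3(1-\nu\omega_j)^{n-2}\big]\ge\frac{n^2}4\cdot\frac{\nu^3}{2m^2}=\frac m{8000\,n}.$$

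Lemma 3 completes the proof. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Put $h^2(P,Q)=\sum_v(\sqrt{P(v)}-\sqrt{Q(v)})^2$. Then $h$ is a metric, $h^2\le\mathrm{KL}$, and $h^2\le2\,\mathrm{TV}\le2$. We use two known facts.

- If $P\le AQ$ pointwise, then $\mathrm{KL}(P\|Q)\le(2+\log A)\,h^2(P,Q)$ [16, Lemma 5].
- Let finitely many positive numbers $a_i$ be given, and let $G_i$ be independent standard Gumbel variables. The maximizer of $\log a_i+G_i$ equals $i$ with probability proportional to $a_i$. This is the basis of perturb-and-MAP sampling [17].

Write $r=r_{\rm Bayes}$ and $\delta=r/(16n)$. Round $\theta$ to a finite $\delta$-net in total variation, and then mix in the uniform vector with weight $\delta$. The result $\tilde\theta$ satisfies $\tilde\theta_k\ge\delta/K$ and $\mathrm{TV}(P_\theta,P_{\tilde\theta})\le2\delta$. Given $\theta$, couple $d$ with a document $\tilde d$ drawn from $P_{\tilde\theta}$ so that $\Pr(d\ne\tilde d)\le2n\delta$.

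On the support of $\tilde\theta$, put $R(\vartheta)=\log\Pr(\tilde\theta=\vartheta)+G_\vartheta$. Put $R=-\infty$ elsewhere, and let $T$ be the resulting random MAP rule. By the second fact, $(\tilde d,T(\tilde d))$ has the same law as $(\tilde d,\tilde\theta)$. Using the coupling twice and then the triangle inequality,

$$\begin{aligned}
\mathbb Eh^2(Q_d,P_{T(d)})&\le\mathbb Eh^2(Q_{\tilde d},P_{\tilde\theta})+4n\delta\\
&\le\mathbb Eh^2(Q_d,P_{\tilde\theta})+8n\delta\\
&\le2r+8\delta+8n\delta\le3r.
\end{aligned}$$

Hence $\mathbb Eh^2(P_\theta,P_{T(d)})\le2r+6r=8r$. Moreover $P_\theta\le(K/\delta)P_{T(d)}$. By the first fact, some realization of $R$ satisfies

$$r(T)\le8r\big(2+\log(16nK/r)\big).\tag{13}$$

To remove $n$, note that $r=I(\theta;y\mid d)=H(y\mid d)-H(y\mid\theta)$ is nonincreasing in the document length. The chain rule gives $nr\le I(\theta;d)$. The document depends on $\theta$ only through the counts of its latent topic assignments, so

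$$nr\le H(\text{topic counts})\le K\log(n+1)\le K\sqrt n.\tag{14}$$

Thus $n\le(K/r)^2$. Substitute this into (13) and use $2+\log16\le3\log5$. ∎

*Remark:* Let $n\ge2$ and $m=\lceil K\alpha\rceil$. Word $i+1$ uses a new topic with probability at most $K\alpha/i$, so a document uses $O(m\log n)$ topics on average. Each topic and its count can be described in $\log(nK)$ nats. The first inequality in (14) then gives $r_{\rm Bayes}=O(\frac mn\log^2(nK))$. Theorem 2 and the trivial bound $\log K$ yield $r_{\rm MAP}=O(\frac mn\log^3(nK))$.

## APPENDIX C
## PROOF OF THEOREM 3

It suffices to obtain the stated excess risk with $r_{\rm Bayes}\le C_n\rho$ for some $C_n\ge1$, since we may then replace $\rho$ by $\rho/C_n$.

Fix the topics and let $\alpha\to0$. The Dirichlet law converges weakly to the uniform law on the vertices. The vocabulary is finite, so $r_{\rm Bayes}=H(y\mid d)-\mathbb EH(P_\theta)$ converges to the Bayes risk of the limiting model. In that model all words come from one topic $Z$, where we identify copies. Its Bayes risk is $I(Z;y\mid d)\le H(Z\mid d)$. It is therefore enough to bound this entropy and then take $\alpha$ small.

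Let $K_*$ be a sufficiently large absolute constant.

**Case 1: $K\ge K_*$ and $\rho\ge K^{-1/10}$.** Use the extended model with $m=1$ and $\alpha\le2/K$. Let $q$ be the largest power of two with $4q^9\le K$, so that there are $2^{O(K^{1/3})}$ words. Put

$$\Lambda=\log eK,\qquad\gamma=\tfrac12(\rho\Lambda^{n-2})^{1/(n-1)}\le\tfrac12,\qquad\sigma=\gamma/\Lambda.$$

Then $\gamma\sigma^{n-2}=2^{1-n}\rho$, and $\Pr(\mathcal E)=\binom n2\sigma^{n-2}(1-\sigma)^3\ge\sigma^{n-2}/8$. Lemma 3 gives excess risk $\Omega_n(\rho\log q)$. This is $\Omega_n(\rho\log(K/\rho))$ in the present case.

To bound $H(Z\mid d)$, condition on the kinds of the words (stop, point or flag), which are independent of $Z$. There are three possibilities.

1. At most one word is not a stop word. This has probability at most $n\sigma^{n-1}$, and contributes at most $n\sigma^{n-1}\log K\le n\gamma\sigma^{n-2}$.
2. There is exactly one point word $(z,\xi)$ and exactly one flag word $(F,l)$. Then $Z$ is $F$ or, if $l\neq0$, possibly $S(z,l)$. The contribution is at most $n^2\gamma\sigma^{n-2}\log2$.
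3. There are two point words or two flag words. We show that $Z$ can be recovered with error probability at most $2/q$.

For the third possibility, let $Z$ be a coset of $W\times W$. The difference of two emitted points is uniform on $W\times W$. Its two components span $W$ except with probability at most $2/q$, and $W$ together with one point determines $Z$.

Given two flags, output their plane if the two planes agree, and their intersection otherwise. This is always correct when $Z$ is a plane, and fails with probability $1/M$ when $Z$ is a line.

By Fano's inequality, the third possibility contributes $O((\log K)/q)=O(K^{-1/10})=O(\rho)$. Altogether, $H(Z\mid d)=O_n(\rho)$.

**Case 2: $K<K_*$ or $\rho<K^{-1/10}$.** Here $\log(K/\rho)=O(\log(2/\rho))$. Use the topics (7) with $\sigma=\sigma_0\rho^{1/n}$, where $\sigma_0\le1/2$ is a sufficiently small absolute constant.

In the limiting model, a document containing $b$ determines $Z$. The documents with $j$ occurrences of $a$ and no $b$ have total probability at most $\binom nj\sigma^{n-j}$. On them, the second topic has posterior probability at most $2\kappa^j$. The binary entropy of $x$ is at most $2x^{2/3}$, so the posterior entropy is at most $4\sigma^j$. Hence

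$$H(Z\mid d)\le4(2\sigma)^n=O(\rho).$$

Every $P_\theta$ has the form $(\sigma,(1-\sigma)\tau,(1-\sigma)(1-\tau))$. Let a MAP rule produce $\tau$ on $d=(s,\dots,s)$ and $\tau'$ on $d'=(a,b,s,\dots,s)$. The likelihood of $d$ is constant, so (4) gives

$$\tau'(1-\tau')\ge\tau(1-\tau).\tag{15}$$

Suppose that $\tau(1-\tau)\le\sigma^{1/4}$. The document $d$ has probability $\sigma^n$, and its Bayes value of $\tau$ lies in $[1/3,2/3]$. Its contribution to (3) is at least

$$\sigma^n(1-\sigma)\Big[\frac13\log\frac1{\tau(1-\tau)}-\log2\Big]\ge\frac{\sigma^n}{30}\log\frac1\sigma.$$

Otherwise, (15) gives $\tau'\ge\sigma^{1/4}$. As $\alpha\to0$, the Bayes value $\bar\tau$ on $d'$ tends to $\kappa$. Also, $\Pr(d')$ tends to a limit of at least $\frac12\sigma^{n-2}(1-\sigma)^2\kappa(1-\kappa)$. For small $\alpha$, chosen independently of the rule, we thus have $\bar\tau\le\sigma^{1/4}/4$ and $\Pr(d')\ge\sigma^{n-1/2}/4$. Since $\mathrm{KL}\ge h^2$, the contribution of $d'$ is at least

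$$\Pr(d')(1-\sigma)\big(\sqrt{\tau'}-\sqrt{\bar\tau}\big)^2\ge\frac{\sigma^{n-1/4}}{32}\ge\frac{\sigma^n}{30}\log\frac1\sigma.$$

Finally, $\sigma^n=\sigma_0^n\rho$ and $\log(1/\sigma)\ge\frac1n\log(2/\rho)$, which gives the required bound. ∎

## APPENDIX D
## PROOFS OF THEOREMS 4 AND 5

*Proof of Theorem 4:* The matrix $\Sigma=\mathbb E[\theta\theta^\top]$ is a positive multiple of $I+\alpha\mathbf 1\mathbf 1^\top$, whose inverse is $I-\frac\alpha{1+K\alpha}\mathbf 1\mathbf 1^\top$. On $\Delta_K$, the function $R$ therefore equals $-\frac12\log(\theta^\top\Sigma^{-1}\theta)$ up to a constant.

For the observed word $v$, put $b=(\beta_k(v))_k$. Problem (1) maximizes $b^\top\theta/\sqrt{\theta^\top\Sigma^{-1}\theta}$. By the Cauchy–Schwarz inequality, the unique maximizer in $\Delta_K$ is proportional to $\Sigma b=\mathbb E[\theta\,P_\theta(v)]$. This is the posterior mean. ∎

*Proof of Theorem 5:* Let $J=1$. The posterior mean

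$$\mu_y=\frac{\mathbb E[X^{y+1}e^{-X}]}{\mathbb E[X^ye^{-X}]}$$

is nondecreasing in $y$, by the Cauchy–Schwarz inequality. Put $A_k=\sum_{0\le i<k}\log\mu_i$ and

$$\varphi(x)=\sup_{k=0,1,\dots}(k\log x-A_k)-x.$$

The objective in (8) becomes $\sup_k[(k-y)\log x-A_k]$, which is at least $-A_y$. At $x=\mu_y$, the bracket changes by $\log\mu_y-\log\mu_k$ when $k$ increases by one. It is therefore largest at $k=y$, and $\mu_y$ attains the minimum $-A_y$.

Let $J=2$. Take $X=(1/4,3/4)$ with probability $3/5$ and $X=(7/8,1/8)$ with probability $2/5$. The posterior mean is $(1/2,1/2)$ at $y=(0,0)$ and $(17/40,23/40)$ at $y=(1,1)$. Adding the two optimality inequalities in (8) cancels $\varphi$ and gives $\frac{17}{40}\cdot\frac{23}{40}\ge\frac14$, which is false. For $J>2$, append coordinates equal to one to $X$ and zeros to both observations. ∎

## REFERENCES

[1] X. Bui, H. Vu, O. Nguyen, and K. Than, "MAP estimation with Bernoulli randomness, and its application to text analysis and recommender systems," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.3008534.

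[2] D. M. Blei, A. Y. Ng, and M. I. Jordan, "Latent Dirichlet allocation," *J. Mach. Learn. Res.*, vol. 3, 2003.

[3] K. Than and T. Doan, "Guaranteed inference in topic models," 2015, arXiv:1512.03308.

[4] R. Gribonval, "Should penalized least squares regression be interpreted as maximum a posteriori estimation?" *IEEE Trans. Signal Process.*, vol. 59, 2011.

[5] R. Gribonval and P. Machart, "Reconciling 'priors' & 'priors' without prejudice?" in *Proc. Adv. Neural Inf. Process. Syst.*, 2013.

[6] R. Gribonval and M. Nikolova, "On Bayesian estimation and proximity operators," *Appl. Comput. Harmon. Anal.*, vol. 50, 2021, arXiv:1807.04021.

[7] M. Okudo and K. Yano, "Matching prior pairs connecting maximum a posteriori estimation and posterior expectation," 2023, arXiv:2312.09586.

[8] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

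[9] W. D. Brinda and J. M. Klusowski, "Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties," arXiv:1712.10087.

[10] J. Poland and M. Hutter, "MDL convergence speed for Bernoulli sequences," *Statist. Comput.*, vol. 16, 2006.

[11] K. Liu, "Can one regularizer reproduce posterior means at two noise levels?" 2026, arXiv:2609.13926.

[12] A. Dauber, M. Feder, T. Koren, and R. Livni, "Can implicit bias explain generalization? Stochastic convex optimization as a case study," in *Proc. Adv. Neural Inf. Process. Syst.*, 2020.

[13] S. Kale, A. Sekhari, and K. Sridharan, "SGD: The role of implicit regularization, batch-size and multiple-epochs," 2021, arXiv:2107.05074.

[14] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, 1987.

[15] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

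[16] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, vol. 4, 1998.

[17] G. Papandreou and A. L. Yuille, "Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models," in *Proc. Int. Conf. Comput. Vis.*, 2011.
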